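# The price of exponential weights in the adversarial stochastic shortest path problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in loop-free stochastic shortest path problems with arbitrarily changing rewards. We ask how small the regret of the exponentially weighted average forecaster over policies can be if it has to run in polynomial time. Its prior may be arbitrary, and even random, but must be chosen before the transition probabilities are seen. For a fixed path length $L\ge3$, two actions, $S$ states per layer and $T$ episodes, we show that the answer is $S^{(L-1)/2\pm o(1)}\sqrt T$, unless NP = RP. Without the time limit, the answer is of order $\sqrt{ST}$. The lower bound computes maximum cuts from the expected total reward of the forecaster, without looking at its prior. The upper bound uses a prior built from Poisson processes that are generated only where they are needed. To our knowledge, this is the first hardness result for exponential weighting in this problem, even for the uniform prior.

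## 1 Introduction

In this paper we study Markovian decision processes (MDPs) whose transition probabilities are fixed and whose rewards change arbitrarily, a model due to Even-Dar et al. (2009). The learner competes with the best policy in hindsight. The most direct approach is to regard each policy as an expert and run the exponentially weighted average forecaster (EWA; Cesa-Bianchi and Lugosi, 2006).

Neu et al. (2012), who first treated unknown transition probabilities, report that they found no efficient implementation of this forecaster. They used "follow the perturbed leader" (FPL) instead. Their regret bound was improved by Rosenberg and Mansour (2019) and Wang and Dong (2020), and minimax rates have now been obtained by other methods (Li and Tsuchiya, 2026; Zhang, 2026). EWA over policies is still used as an inefficient algorithm, for instance by Jin et al. (2022).

Hardness of the uniform prior would not settle the matter, because the designer of a forecaster is free to choose a more convenient prior and accept a larger regret. We therefore ask: *what is the smallest regret of an efficient EWA forecaster, over all priors?* A learner who starts without knowing the transition probabilities cannot build them into its prior, and this is the only restriction on the prior that we impose.

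Existing results are summarized in Table 1. Exponential weights can be maintained by dynamic programming when the transitions are deterministic or the state graph is a tree. If the prior may depend on the transition function $P$, one can take the uniform distribution on the polytope of occupancy measures and use log-concave sampling.

| paper | transitions | prior | time | regret |
|---|---|---|---|---|
| Takimoto and Warmuth (2003) | deterministic | uniform on paths | polynomial | $O(\sqrt T)$ |
| Farina et al. (2022) | tree | uniform on pure strategies | polynomial | $O(\sqrt{ST})$ |
| Narayanan and Rakhlin (2010) | general | built from $P$ | polynomial | $\tilde O(\sqrt{ST})$ |
| Cesa-Bianchi and Lugosi (2006) | general | uniform | exponential | $O(\sqrt{ST})$ |
| this paper | general | best one independent of $P$ | unlimited | $\Theta(\sqrt{ST})$ |
| this paper | general | best one independent of $P$ | polynomial | $S^{(L-1)/2\pm o(1)}\sqrt T$ |

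Table 1: Exponential weighting methods specialized to our problem, with two actions and fixed $L$. The lower bound in the last row assumes NP ≠ RP.

The closest hardness results concern other tasks. Abel et al. (2021) show that exactly counting the policies whose value is below a threshold is hard. Abbasi-Yadkori et al. (2013) relate adversarially changing *transitions* to agnostic parity learning. Our learning problem is easy: given $P$, FPL has regret $O(L^2\sqrt{T\ln S})$ with perturbations that do not depend on $P$ (Wang and Dong, 2020).

### 1.1 Our contributions

Our main contribution is the exact exponent in the last row of Table 1. It implies that, when $L$ is not bounded, no prior independent of $P$ gives EWA both polynomial running time and polynomial regret, unless NP = RP.

The reason is as follows. Summing the exponential weights over the actions of one layer gives a log-convex function of the probabilities of visiting its states. The preceding layer is thus driven to maximize a convex function, which can encode MAX-CUT. A prior escapes this only if it resists the rewards about $S$ times more strongly in each layer than in the next. We prove that this factor is both necessary and sufficient.

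Several ingredients have precedents. Jerrum and Sinclair (1993) reduce MAX-CUT to approximating a partition function. Making a distribution insensitive to small changes by perturbing it by a random amount is the idea behind the pinning lemma of Montanari (2008). Our algorithm uses the Poisson representation of sampling and its lazy generation (Maddison et al., 2014; Li and El Gamal, 2018). The new elements are a single reduction that works against all priors, and a layered prior that matches it.

## 2 Problem formulation

The state space $\mathcal X$ consists of disjoint layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, where $L\ge3$. The action space $\mathcal A$ has at least two elements. The transition function $P$ leads from each layer to the next. We write $\Pi$ for the set of deterministic stationary policies and $\bar\Pi\supset\Pi$ for the set of randomized ones.

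Let $W(r,\pi,P)$ be the expected total reward of policy $\pi$ in one episode with reward function $r$. The reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance, and $r_t$ is revealed after episode $t$. With $R_t=\sum_{s\le t}r_s$, the expected regret of playing $\boldsymbol\pi_1,\dots,\boldsymbol\pi_T$ is

$$\max_{\pi\in\Pi}W(R_T,\pi,P)-\mathbb E\Big[\sum_{t=1}^TW(r_t,\boldsymbol\pi_t,P)\Big].$$

Its supremum over $P$ and $(r_t)$ is the *worst-case regret*.

An *EWA forecaster* is given by a learning rate $\eta>0$ and a possibly random probability measure $\boldsymbol\nu$ on $\bar\Pi$. The rate and the law of $\boldsymbol\nu$ may depend on the layers, $\mathcal A$ and $T$, but not on $P$ or the rewards. In episode $t$ the forecaster draws $\boldsymbol\pi_t$ from the distribution proportional to

$$e^{\eta W(R_{t-1},\pi,P)}\,\boldsymbol\nu(d\pi).\tag{1}$$

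Thus $P$ is handed to the learner once the prior is fixed. This removes the estimation problem and leaves only the computational one. Expectations always include the randomness of $\boldsymbol\nu$.

A family of forecasters is *efficient* if there is a randomized online algorithm that

- receives $P$ and runs in time polynomial in $|\mathcal X|$, $|\mathcal A|$, $T$ and the bit length of its input, and
- on every instance, has expected total reward within $L$ of that of the forecaster.

The algorithm need not sample from (1). The definition therefore also covers methods such as weight pushing, which only reproduce the distribution of trajectories. Our own algorithm does sample from (1), up to a small failure probability.

## 3 Tools for SSPs

Let $\mu^\pi(x)$ be the probability that $\pi$ visits $x$. It depends only on the actions of $\pi$ in earlier layers. For a reward function $R$ with optimal value functions $V^*$ and $Q^*$, define the gaps $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$. The performance difference identity (Kakade and Langford, 2002) states that, for $\pi\in\Pi$,

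$$W(R,\pi,P)=V^*(x_0)-\sum_{l=0}^{L-1}\sum_{x\in\mathcal X_l}\mu^\pi(x)\Delta(x,\pi(x)).\tag{2}$$

For a bounded function $H$ on $\bar\Pi$, define its *free energy*

$$F(H)=-\frac1\eta\ln\int e^{-\eta H(\pi)}\,\boldsymbol\nu(d\pi).$$

The map $F$ is concave and nondecreasing. It satisfies $F(0)=0$ and $F(H+c)=F(H)+c$, and so is 1-Lipschitz in the supremum norm.

We say that $(P,r)$ *realizes* $H$ if $r$ takes values in $[0,1]$, $\min_\pi H(\pi)=0$, and $H(\pi)=T(L-W(r,\pi,P))$ for all $\pi\in\bar\Pi$.

**Lemma 1.** *If $(P,r)$ realizes $H$, the expected regret of the forecaster on the sequence $r_t\equiv r$ lies between $\mathbb EF(H)$ and $\mathbb EF(H)+L$.*

*Proof.* Fix $\boldsymbol\nu$ and let $f(x)=F(xH)$. The regret in episode $t$ is $f'((t-1)/T)/T$. The total regret is thus a left Riemann sum for $\int_0^1f'=F(H)$. The claim follows because $f'$ is nonincreasing with values in $[0,TL]$. □

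## 4 The algorithm: exponential weights with Poisson clocks

Our main result is presented below. Part (a) is attained by the algorithm of this section and is detailed in Theorem 2.

**Theorem 1.** *Fix $L\ge3$, and let $|\mathcal A|=2$ and $|\mathcal X_1|=\dots=|\mathcal X_{L-1}|=S\ge2$.*

*(a) There is an efficient family of EWA forecasters with worst-case regret*
$$O\big((S+\ln T)^{(L-1)/2}\sqrt T\big).$$

*(b) Let $\varepsilon>0$ and let $d\ge L-1$ be an integer. Suppose that an efficient family has worst-case regret at most*
$$S^{(L-1)/2-\varepsilon}\sqrt T$$
*for $T=S^d$ and all large $S$. Then* NP = RP.

*(c) If $T\ge16(S-1)$, every EWA forecaster, efficient or not, has worst-case regret larger than $\sqrt{(S-1)T}/80$.*

With the usual learning rate, the uniform prior on $\Pi$ has regret $O(\sqrt{ST})$. By (c), it is optimal up to a constant. By (b), it is not efficient even for $L=3$, unless NP = RP.

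Part (b) also rules out a regret bound of the form $(SL)^cT^{1-\alpha}$, with constants $c,\alpha>0$, for efficient forecasters. To see this, fix $L\ge3$ with $\alpha(L-1)>c+1$ and take $T=S^{L-1}$.

### 4.1 The prior

Here the layers and the action space are arbitrary. Let $\pi_{\le l}$ be the restriction of $\pi\in\Pi$ to layers $0,\dots,l$, and let $\Pi_l$ be the set of these *prefixes*. Set

$$\Lambda=\ln(8T^2|\Pi|),\qquad b_l=\Lambda(1+2\Lambda)^{L-2-l}\quad(0\le l\le L-2),$$

so that

$$b_l=\Lambda+2\Lambda\sum_{j=l+1}^{L-2}b_j.\tag{3}$$

To each prefix $u\in\Pi_l$ with $1\le l\le L-2$, attach an independent unit-rate Poisson process on $(0,\infty)$. Call its first point $\boldsymbol\tau(u)$ the *clock* of $u$. The prior is supported on $\Pi$ and is given by

$$\boldsymbol\nu(\pi)\propto\prod_{l=1}^{L-2}\boldsymbol\tau(\pi_{\le l})^{-b_l}.\tag{4}$$

### 4.2 Lazy beam search

In episode $t$, let $\Delta$ be the gaps of $\eta R_{t-1}$. Define the *score* of $u\in\Pi_l$ as

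$$\phi(u)=-\sum_{j=0}^{l}\sum_{x\in\mathcal X_j}\mu^u(x)\Delta(x,u(x))-\sum_{j=1}^{\min\{l,L-2\}}b_j\ln\boldsymbol\tau(u_{\le j}).$$

By (2), the distribution (1) is proportional to $e^{\phi(\pi)}$. Algorithm 1 keeps a short list of high-scoring prefixes at each depth.

---

**Algorithm 1** One episode of the forecaster with prior (4).

**Input:** $P$, $\eta R_{t-1}$, and the points and regions stored in earlier episodes.

**Initialization:** Compute $\Delta$ by dynamic programming and let $\mathcal B_0=\Pi_0$.

**For** $l=1,\dots,L-2$:

1. On the prefixes $u\in\Pi_l$ with $u_{\le l-1}\in\mathcal B_{l-1}$, define the distribution
$$p_l(u)\propto\exp\Big(\frac1{b_l}\Big[\phi(u_{\le l-1})-\sum_{x\in\mathcal X_l}\mu^u(x)\Delta(x,u(x))\Big]\Big).$$
2. Let $A_{t,l}=\{(u,h):0<h\le3\Lambda p_l(u)\}$. Draw a Poisson$(3\Lambda)$ number of points, each by taking $u\sim p_l$ and then $h$ uniformly from $(0,3\Lambda p_l(u)]$.
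3. Discard the new points that lie in some $A_{t',l}$ with $t'<t$. Store the others.
4. Let $\mathcal B_l$ be the set of prefixes that have a stored point in $A_{t,l}$. For each of them, $\boldsymbol\tau(u)$ is the lowest such point. If $\mathcal B_l$ is empty, play an arbitrary policy and end the episode.

**Play** a policy drawn with probability proportional to $e^{\phi(\pi)}$ among those with $\pi_{\le L-2}\in\mathcal B_{L-2}$.

---

Given the preceding prefix, the numbers $\mu^u(x)$ for $x\in\mathcal X_l$ are fixed. Hence $p_l$ is a mixture of $|\mathcal B_{l-1}|$ product distributions and is easy to evaluate and sample. The same holds for the final draw.

**Theorem 2.** *With $\eta=\sqrt{8b_0/(L^2T)}$, the forecaster with prior (4) has worst-case regret at most*

$$L\sqrt{\tfrac12\Lambda(1+2\Lambda)^{L-2}\,T}+L.$$

*Algorithm 1 can be coupled with it so that they play the same policies in all episodes with probability at least $1-1/(2T)$. Its expected running time is polynomial in $|\mathcal X|$, $|\mathcal A|$ and $T$, with a degree that does not depend on $L$.*

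Appendix B gives an explicit, nonrandom prior that is efficient for every fixed $L$, with a larger regret exponent.

## 5 Analysis

### 5.1 The upper bound

Let $\mathcal G$ be the event that $|\ln\boldsymbol\tau(u)|\le\Lambda$ for all clocks. There are at most $|\Pi|$ clocks, each exponentially distributed, so

$$\mathbb P[\mathcal G^c]\le2|\Pi|e^{-\Lambda}=1/(4T^2).$$

Call a policy *heavy* if its score is within $\Lambda$ of the largest score. The policies that are not heavy have total probability at most $|\Pi|e^{-\Lambda}$ under (1). The next lemma shows that heavy policies can be sought one layer at a time.

**Lemma 2.** *On $\mathcal G$, if $\pi$ is heavy, then $\phi(\pi_{\le l})\ge\phi(u)-b_l$ for all $1\le l\le L-2$ and $u\in\Pi_l$.*

*Proof.* Let $D=\Lambda\sum_{j=l+1}^{L-2}b_j$. Complete $u$ to a policy $\pi'$ using actions of zero gap, so that $\phi(\pi')\ge\phi(u)-D$. Since gaps are nonnegative,

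$$\phi(\pi_{\le l})\ge\phi(\pi)-D\ge\phi(\pi')-\Lambda-D\ge\phi(u)-\Lambda-2D.$$

Now apply (3). □

*Proof of Theorem 2 and Theorem 1(a).* The regret of EWA against $\pi$ is at most $\eta^{-1}\ln(1/\boldsymbol\nu(\pi))+\eta L^2T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, with nonuniform initial weights). On $\mathcal G$, equation (3) gives

$$\ln(1/\boldsymbol\nu(\pi))\le\ln|\Pi|+2\Lambda\sum_{j=1}^{L-2}b_j\le b_0.$$

The complement of $\mathcal G$ contributes at most $TL/(4T^2)$. This proves the regret bound.

The distribution $p_l$ depends only on $P$, the rewards and the processes at depths smaller than $l$. Given these, the regions $A_{t,l}$ are deterministic and have measure $3\Lambda$. Steps 2 and 3 therefore generate exactly the Poisson points in the previously unexplored part of $A_{t,l}$. We may thus regard all processes as drawn in advance, with

$$\mathcal B_l=\{u:\boldsymbol\tau(u)\le3\Lambda p_l(u)\}.$$

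With conditional probability $1-e^{-\Lambda}$, some $u$ satisfies $\boldsymbol\tau(u)\le\Lambda p_l(u)$. On the support of $p_l$, the score equals $b_l\ln(p_l/\boldsymbol\tau)$ plus a constant. So every $u'$ in the support with $\phi(u')\ge\phi(u)-b_l$ satisfies $\boldsymbol\tau(u')\le e\Lambda p_l(u')$ and belongs to $\mathcal B_l$.

Suppose that this happens at every depth and that $\mathcal G$ holds. By Lemma 2 and induction on $l$, all heavy policies survive. The final draw is then from (1) conditioned on a set of probability at least $1-|\Pi|e^{-\Lambda}$. As $L\le|\Pi|$, the coupling fails in some episode with probability at most

$$\frac1{4T^2}+T(L+|\Pi|)e^{-\Lambda}\le\frac1{2T}.$$

The running time and numerical precision are treated in Appendix A. Part (a) follows because $\Lambda=O(S+\ln T)$ for fixed $L$ and two actions. □

### 5.2 The stiffness of a prior

From now on we work in the setting of Theorem 1 with an arbitrary forecaster. Let $\mathcal A=\{0,1\}$, and let $\pi(x)\in[0,1]$ denote the probability of action 1. In each of the layers $1,\dots,L-1$, call one state *idle* and the other $n=S-1$ states *active*.

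Let $\mathcal W$ consist of zero and $J\ge1$ positive integers, each at most $T/(4n)$. A *field* assigns a strength $w(y)\in\mathcal W$ and a target $\xi(y)\in\{0,1\}$ to each active state $y$. We identify it with the function

$$H(\pi)=\sum_yw(y)\,|\pi(y)-\xi(y)|.$$

Every field is realizable. Let all transitions into layers $1,\dots,L-1$ be uniform on the active states, and set $r(y,a)=1-nw(y)|a-\xi(y)|/T$, with $r=1$ elsewhere.

The *random field* is drawn independently of $\boldsymbol\nu$, as follows. The targets are independent fair bits. Independently in each layer, we choose the histogram of strengths uniformly among the $\binom{n+J}{J}$ possibilities and arrange the strengths uniformly at random.

Now take a uniformly random active state $y$ in layer $l$. For $s\in\mathcal W$, let $H^{y\leftarrow s}$ be the random field with $w(y)$ replaced by $s$. We define the *stiffness* of layer $l$ by

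$$g_l(s)=\mathbb E\big[F(H^{y\leftarrow s})-F(H^{y\leftarrow0})\big]\in[0,s].$$

The random histogram makes the effects of several replacements nearly additive, however strongly the prior couples the states.

**Lemma 3.** *Select distinct active states $y_1,\dots,y_K$ in prescribed layers, uniformly and independently of the random field. For $\sigma\in\mathcal W^K$, let $\Phi(\sigma)$ be the expected free energy after each $w(y_i)$ is replaced by $\sigma_i$. If $y_i$ lies in layer $l$ and $\sigma'$ is $\sigma$ with its $i$th entry set to zero, then*

$$|\Phi(\sigma)-\Phi(\sigma')-g_l(\sigma_i)|\le\sigma_iKJ/n.$$

Next, small regret forces the stiffness to be neither too large nor too small. Both lemmas are proved in the appendix.

**Lemma 4.** *Assume that $T\ge16$ and that the worst-case regret is at most $B$. For all $1\le l\le L-1$ and $s\in\mathcal W$:*

1. *$g_l(s)\le2JB/n$;*
2. *$g_l(s)\ge s/4$ whenever $s\le T/(80B)$;*
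3. *$g_l(s)\ge\min\{s/4,\,1/(2\eta)\}$.*

*Proof of Theorem 1(c).* Suppose the regret is at most $B=\sqrt{nT}/80$. Take $\mathcal W=\{0,s\}$ with $s=\lfloor\sqrt{T/n}\rfloor\le T/(4n)$. The first two parts of Lemma 4 give $s/4\le2B/n$. This says that $s\le\sqrt{T/n}/10$, a contradiction. □

### 5.3 The computational lower bound

Assume the hypothesis of Theorem 1(b). Fix an integer $C\ge13L$ with $C\varepsilon>3L^2$. Let $m$ be a sufficiently large power of two, and set

$$n=m^C,\qquad S=n+1,\qquad T=S^d,\qquad k=n/m^{5L},\qquad B=m^{-2L}\sqrt{nk^{L-2}T}.$$

Since $B\ge m^{-3L^2}n^{(L-1)/2}\sqrt T$, the worst-case regret is at most $B$. For $1\le l\le L-1$, let

$$s_l=k^{L-1-l}\Big\lfloor\frac T{80B}\Big\rfloor,\qquad\beta_l=m^{-4(L-l)}.$$

From $T\ge n^{L-1}$ we get $B\le m^{-4L-1}T$. The floor is therefore positive, and

$$\frac{m^{4L}B}{160}\le ns_1\le\frac{m^{4L}B}{80}\le\frac T{80m}.\tag{5}$$

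Take $\mathcal W=\{0,s_{L-1},2s_{L-1},4s_{L-1},\dots,s_1\}$. Then $J=O(\ln m)$, and for large $m$,

$$(k+m)J/n\le\beta_1,\qquad k\ge\beta_1^{-2}.\tag{6}$$

We first find two consecutive layers such that the first is not much stiffer than the second.

**Lemma 5.** *There are $1\le l\le L-2$ and $s\in\mathcal W$ with $s_{l+1}\le s\le s_1/2$ such that*

$$g_l(s_l)<\beta_ls_l\qquad\text{and}\qquad g_{l+1}(s)-\tfrac12g_{l+1}(2s)\ge\frac{\beta_{l+1}s}{2J}.$$

*Proof.* By Lemma 4 and (5), every layer $j$ satisfies $g_j(s_1)\le2JB/n<\beta_1s_1$. Lemma 4 also gives $g_{L-1}(s_{L-1})\ge s_{L-1}/4\ge\beta_{L-1}s_{L-1}$. Hence some $l$ satisfies $g_l(s_l)<\beta_ls_l$ and $g_{l+1}(s_{l+1})\ge\beta_{l+1}s_{l+1}$.

The ratio $g_{l+1}(s)/s$ is at least $\beta_{l+1}$ at $s=s_{l+1}$, and less than $\beta_1\le\beta_{l+1}/2$ at $s=s_1$. One of the at most $J$ doublings between these values reduces it by at least $\beta_{l+1}/(2J)$. □

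Fix this pair $(l,s)$ and write $\delta=ks\beta_l$. Note that $s_l=ks_{l+1}\le ks$. Since $g_l(s_l)<\beta_ls_l<s_l/4$, the third part of Lemma 4 gives

$$1/\eta\le2\beta_ls_l\le2\delta.\tag{7}$$

**Encoding a graph.** Let $G$ be a simple graph on $\{1,\dots,m\}$ with $M\ge1$ edges and maximum cut size $c^*$. Draw the following objects uniformly and independently of each other and of the random field:

- distinct active states $v_1,\dots,v_m$ in layer $l$;
- distinct active states $y_1,\dots,y_k$ in layer $l+1$;
- $k$ independent oriented edges $(e_j,e_j')$ of $G$.

Let $H^\circ$ be the random field with strength zero at every $v_i$ and $y_j$. For $z\in[0,1]^m$, define the *loads* $\lambda_j(z)=z_{e_j}+1-z_{e'_j}$ and the function

$$H_z(\pi)=H^\circ(\pi)+s\sum_{j=1}^k\lambda_j(z)\,|\pi(y_j)-\xi(y_j)|.$$

A policy determines a fractional cut by $z_i(\pi)=|\pi(v_i)-\xi(v_i)|$. We set

$$H_G(\pi)=H_{z(\pi)}(\pi).$$

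To realize $H_G$, use the following transitions, sending all remaining probability to the idle state of the next layer.

- From layer $l-1$, move to each $v_i$ with probability $1/(2m)$ and to each other active state with probability $1/(2n)$.
- From $v_i$, the action $1-\xi(v_i)$ leads with probability $1/n$ to each $y_j$ with $e_j=i$. The action $\xi(v_i)$ leads with probability $1/n$ to each $y_j$ with $e'_j=i$.
- From the other states of layer $l$, move with probability $1/n$ to each active state other than the $y_j$.
- Enter all remaining nonterminal layers uniformly on their active states.

Then $\mu^\pi(y_j)=\lambda_j(z(\pi))/(2mn)$. Every other active state $y$ is visited with a probability $\mu(y)\ge1/(2n)$ that does not depend on $\pi$. Set $r=1$, except that playing against the target costs $2mns/T$ at each $y_j$, and $w(y)/(T\mu(y))$ at every other active state, where $w$ is the strength in $H^\circ$. By (5), these costs are at most one, so $(P,r)$ realizes $H_G$.

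If $z\in\{0,1\}^m$ cuts $c$ edges, its loads are independent with the law

$$q_c(0)=q_c(2)=\frac c{2M},\qquad q_c(1)=1-\frac cM.$$

For each $c\in\{0,\dots,M\}$, let $\psi(c)$ be the expected free energy of the field obtained by drawing the loads independently from $q_c$. This field can be sampled without knowing a cut of size $c$. The next two lemmas show that the values $\psi(c)$ are well separated and that $\mathbb EF(H_G)$ is close to $\psi(c^*)$.

**Lemma 6.** *For $1\le c\le M$, we have $\psi(c-1)-\psi(c)\ge20m\delta$.*

*Proof.* Condition on the loads and insert them one at a time, using Lemma 3 with $K=k+m$. Each load has mean one. By (6), $\psi(c)$ differs by at most $ks\beta_1\le\delta$ from

$$\mathbb EF(H^\circ)+k\,g_{l+1}(s)-\frac{kc}M\Big(g_{l+1}(s)-\tfrac12g_{l+1}(2s)\Big).$$

Lemma 5, together with $M\le m^2$ and $\beta_{l+1}=m^4\beta_l$, now gives

$$\psi(c-1)-\psi(c)\ge\Big(\frac{m^2}{2J}-2\Big)\delta.$$

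This is at least $20m\delta$ for large $m$. □

**Lemma 7.** *We have $|\mathbb EF(H_G)-\psi(c^*)|\le3m\delta$.*

*Proof.* For the upper bound, let $z^*$ be a maximum cut and put $D(\pi)=\|z(\pi)-z^*\|_1$. Each load at $z(\pi)$ differs from its value at $z^*$ by at most $D(\pi)$, so $H_G\le H_{z^*}+ksD$. Monotonicity and concavity of $F$, together with $s_l\le ks$, give

$$F(H_G)\le F(H_{z^*})+\frac{ks}{s_l}\big[F(H_{z^*}+s_lD)-F(H_{z^*})\big].$$

Adding $s_lD$ gives each $v_i$ the strength $s_l$ and the target $\xi(v_i)\oplus z_i^*$. These targets are fair bits independent of $H_{z^*}$. By Lemma 3, (6) and Lemma 5, the expectation of the bracket is at most

$$m\big(g_l(s_l)+\beta_1s_l\big)\le2m\beta_ls_l.$$

Since $\mathbb EF(H_{z^*})=\psi(c^*)$, we obtain $\mathbb EF(H_G)\le\psi(c^*)+2m\delta$.

For the lower bound, note that $H_z(\pi)$ is affine in $z$. Hence $H_G(\pi)\ge\min_{z\in\{0,1\}^m}H_z(\pi)$, and so $e^{-\eta H_G}\le\sum_{z\in\{0,1\}^m}e^{-\eta H_z}$. With (7), this gives

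$$F(H_G)\ge\min_{z\in\{0,1\}^m}F(H_z)-2m\delta.\tag{8}$$

Condition on everything except the oriented edges, including $\boldsymbol\nu$. Let $\Psi(c)$ be the conditional expected free energy with loads drawn from $q_c$. Passing from $q_c$ to $q_{c+1}$ replaces some loads equal to 1 by fair choices from $\{0,2\}$. By concavity, $\Psi$ is nonincreasing. The conditional mean of every $F(H_z)$ in (8) is therefore at least $\Psi(c^*)$.

Changing one oriented edge changes $F(H_z)$ by at most $2s$. By the bounded differences inequality, $F(H_z)$ is conditionally sub-Gaussian with variance factor $ks^2$. The expected maximum of $N$ centered sub-Gaussian variables with variance factor $v$ is at most $\sqrt{2v\ln N}$ (for both facts, see Boucheron et al., 2013, Sections 6.1 and 2.5). Thus

$$\mathbb E\min_zF(H_z)\ge\psi(c^*)-s\sqrt{2km}\ge\psi(c^*)-m\delta,$$

where the last step uses $k\ge\beta_1^{-2}$. Combining this with (8) finishes the proof. □

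*Proof of Theorem 1(b).* Consider $H_G$ or one of the random fields defining $\psi(c)$. We can sample it, construct a pair $(P,r)$ that realizes it, and simulate the efficient algorithm for $T$ episodes, all in time polynomial in $m$.

By Lemma 1 and the definition of efficiency, $TL$ minus the collected reward has mean within $2L$ of the expected free energy. By Hoeffding's inequality, polynomially many repetitions estimate $\mathbb EF(H_G)$ and all the values $\psi(c)$ to within $3L\le m\delta$, except with probability $2^{-m}$.

Output the $c$ whose estimate is closest to that of $\mathbb EF(H_G)$. By Lemmas 6 and 7, the distance is at most $5m\delta$ for $c=c^*$ and at least $15m\delta$ otherwise. The output is therefore $c^*$.

The pair $(l,s)$ is unknown, but it does not depend on $G$, and there are at most $LJ$ candidates. MAX-CUT on simple graphs is NP-complete (Garey et al., 1976). Given a Boolean formula, run the standard search-to-decision reduction, converting each query to a graph padded with isolated vertices to a common size $m$. Do this for every candidate pair, and accept only if a satisfying assignment is found. This places SAT in RP. □

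## 6 Conclusions and future work

We have determined, up to a factor $S^{o(1)}$, the best regret of an efficient exponential weights forecaster whose prior is chosen before the transitions are seen. Each step of the horizon beyond the second costs a factor $\sqrt S$. The obstacle met by Neu et al. (2012) is therefore real, and no such prior removes it. FPL escapes the lower bound because it perturbs rewards, so the effect of its noise on a policy is automatically weighted by the visitation probabilities.

Our lower bound concerns a family of algorithms, and not the learning problem itself. It does not cover time-varying learning rates, or methods that restart with a prior built from an estimated model. Two further questions remain open. For nonrandom priors, Theorem 1(b) and Appendix B place the exponent of $S$ between $(L-1)/2$ and $L-3/2$. We also do not know whether a nonrandom prior on *deterministic* policies that depends on $P$ can give both polynomial time and polynomial regret.

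## A Lazy beam search: technical details

Each region $A_{t,l}$ contains a Poisson$(3\Lambda)$ number of points, and this number bounds $|\mathcal B_l|$. A region is stored as the mixture of product distributions that defines it. Each generated point is tested against at most $T$ regions. The expected number of operations on real numbers is therefore polynomial in $|\mathcal X|$, $|\mathcal A|$ and $T$.

For finite precision, keep all weights and heights as logarithms. Every numerical step is then Lipschitz with a constant of polynomial bit length, and errors propagate through at most $L$ layers.

Each draw from a finite distribution, or from the Poisson distribution, can be made with exponentially small error. Each test of membership in a region compares a threshold with $\ln U$, where $U$ is the uniform variable that generated the point. The threshold is independent of $U$, and the density of $\ln U$ is at most one. So polynomially many bits leave the run unchanged except with probability $1/(4T)$.

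Finally, stop the computation and play arbitrarily after $4T$ times the bound on its expected duration. By Markov's inequality, this adds failure probability at most $1/(4T)$. The total failure probability is at most $1/T$, so the expected total reward changes by at most $L$.

## B An explicit prior

**Proposition 1.** *For fixed $L$, there is an efficient family of forecasters with nonrandom priors and worst-case regret at most*
$$L\sqrt{\Lambda(1+Q^2)^{L-2}\,T},\qquad Q=|\mathcal A|\max_l|\mathcal X_l|.$$

*Proof.* Identify $\mathcal A$ with $\{0,\dots,|\mathcal A|-1\}$, and let $\sigma_l(\pi)=\sum_{x\in\mathcal X_l}\pi(x)\le Q$. Take

$$\nu(\pi)\propto\exp\Big(\sum_{l=1}^{L-2}a_l\,\sigma_l(\pi)^2\Big),\qquad a_l=2\Lambda(1+Q^2)^{L-2-l}.$$

Then $a_l=2\Lambda+Q^2\sum_{j=l+1}^{L-2}a_j$ and $\ln(1/\nu(\pi))\le a_0$. The regret bound follows as in Theorem 2.

Define scores as before, with $a_j\sigma_j^2$ in place of $-b_j\ln\boldsymbol\tau$. The proof of Lemma 2 shows that the depth-$l$ prefix of a heavy policy scores within $a_l-\Lambda$ of the best prefix of that depth.

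Let $u\ne u'$ extend the same depth-$(l-1)$ prefix and have the same value of $\sigma_l$. Their coordinatewise maximum and minimum have sums $\sigma_l\pm h$ for some $h\ge1$. The gap terms are additive over states, so

$$\phi(u\vee u')+\phi(u\wedge u')=\phi(u)+\phi(u')+2a_lh^2.$$

If $\phi(u)\le\phi(u')$, some prefix therefore beats $u$ by at least $a_l$, and $u$ is not a prefix of a heavy policy.

It thus suffices to keep one best extension of each prefix for each value of $\sigma_l$. These extensions are found by dynamic programming over the states of the layer. At most $|\mathcal A|(Q+1)^{L-2}$ prefixes survive. The final draw of Algorithm 1 is then within $1/(8T^2)$ of (1) in total variation. □

## C Proof of Lemma 3

The strengths in a layer can equivalently be generated by drawing a probability vector uniformly from the simplex over $\mathcal W$ and then sampling independently from it. Their restriction to any $N$ states therefore also has a uniformly distributed histogram.

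Overwrite $K'$ uniformly selected states among these $N$ with prescribed strengths. The result is exchangeable. Its histogram is uniform among the $\binom{N-K'+J}{J}$ histograms that dominate the histogram of the prescribed strengths. Its total variation distance from the original law is thus

$$1-\frac{\binom{N-K'+J}{J}}{\binom{N+J}{J}}=1-\prod_{j=1}^J\Big(1-\frac{K'}{N+j}\Big)\le\frac{K'J}{N+1}.\tag{9}$$

Now condition on $y_i$. Apply (9) with $N=n-1$ in its layer and with $N=n$ in the other layers. The replacements change the joint law of the strengths outside $y_i$ by at most $KJ/n$ in total variation.

The increase in free energy caused by raising $w(y_i)$ from $0$ to $\sigma_i$ lies in $[0,\sigma_i]$. Its expectation is $\Phi(\sigma)-\Phi(\sigma')$ with the other replacements and $g_l(\sigma_i)$ without them. The claim follows. □

## D Proof of Lemma 4

**Part 1.** By Lemma 1, the free energy of any fixed field, averaged over $\boldsymbol\nu$, lies in $[0,B]$. By (9), the laws of $H^{y\leftarrow s}$ and $H^{y\leftarrow0}$ are each within $J/n$ of the law of the random field. Hence $g_l(s)\le2JB/n$.

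**Part 2.** Fix an active state $y$ in layer $l$ and a field $H$ with $w(y)=0$. Let $a(\theta)$ be the mean of $\pi(y)$ under the distribution proportional to $e^{\eta(\theta\pi(y)-H(\pi))}\boldsymbol\nu(d\pi)$, averaged over $\boldsymbol\nu$.

Choose transitions that ignore the actions, visit $y$ with probability $1/2$, and visit every other active state with probability at least $1/(2n)$. Let $N=\lfloor T/4\rfloor\ge T/5$ and $|\theta|\le s$. Consider the following reward sequence.

- For the first $T-2N$ episodes, use a constant reward function whose cumulative value is $\theta\pi(y)-H(\pi)$ plus a constant. This is possible because all strengths are at most $T/(4n)$.
- Then play $N$ pairs of episodes. In the first episode of a pair, only action 1 at $y$ has reward 1. In the second, only action 0 at $y$ has reward 1. All other rewards are zero.

In each pair, every policy earns $1/2$, while the forecaster earns $\frac12[a(\theta)+1-a(\theta+\frac12)]$. The regret in the first phase is nonnegative. Therefore

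$$a(\theta+\tfrac12)-a(\theta)\le2B/N\le10B/T.$$

Summing over $\theta=-s,-s+\frac12,\dots,s-\frac12$ gives $a(s)-a(-s)\le40sB/T\le1/2$.

By concavity, raising $w(y)$ from $0$ to $s$ increases the expected free energy by at least $s$ times its derivative at $s$. This derivative is $1-a(s)$ if $\xi(y)=1$, and $a(-s)$ if $\xi(y)=0$. The average of the two is at least $1/4$. Averaging over $y$ and $H$ proves the claim.

**Part 3.** Let $Q$ be the distribution proportional to $e^{-\eta H^{y\leftarrow0}}d\boldsymbol\nu$, which does not depend on $\xi(y)$. The increase in free energy is

$$-\frac1\eta\ln\int e^{-\eta s|\pi(y)-\xi(y)|}\,Q(d\pi).$$

Apply Jensen's inequality to the average over $\xi(y)$, and use $e^{-xp}+e^{-x(1-p)}\le1+e^{-x}$ for $p\in[0,1]$. This gives $g_l(s)\ge f(\eta s)/\eta$, where

$$f(x)=-\ln\frac{1+e^{-x}}2=\frac x2-\ln\cosh\frac x2\ge\frac x2-\frac{x^2}8.$$

Thus $f(x)\ge x/4$ for $0\le x\le2$. Since $f$ is increasing, $f(x)\ge1/2$ for $x\ge2$. □
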